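# An Exact Folk Theorem for Repeated Matching Markets with Substitutable Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-lived hospitals hire from a new cohort of students in every period. Liu (2020, 2023) shows that hospitals in the top coalition sequence are untouchable by dynamic incentives, and proves a folk theorem for the others. I show that this folk theorem can be vacuous, and I complete the classification. With identical cohorts and strict, substitutable preferences, the untouchable hospitals are exactly those removed by iterating a new notion, the *top bloc*. For the remaining hospitals the folk theorem is never vacuous, and I give a necessary and sufficient condition for a random matching to be a stationary self-enforcing outcome. With additive utilities, the classification takes polynomial time. In large tiered random markets with generic, non-vanishing tier sizes, I find the limiting minmax payoffs and the exact extent to which hiring can be reallocated among patient hospitals.

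## 1 Introduction

A clearinghouse that wants to send more medical residents to rural hospitals has little room to do so in a single year. By the Rural Hospital Theorem (Roth, 1986), a hospital with a vacancy receives the same residents in all stable matchings. Hospitals return to the market every year, however, so the clearinghouse may be able to reward restraint today with better matches tomorrow. Which hospitals respond to such promises, and how much can they be asked to give up?

Liu (2020, 2023) introduced a model of this question and proved two results. A hospital whose favorite students all rank it first is untouchable: it keeps them however patient it is. Removing such *top coalitions* repeatedly leaves a reduced market. His folk theorem says that patient hospitals can sustain any lottery that gives every hospital in the reduced market strictly more than its minmax payoff.

Such a lottery need not exist. Section 2 gives an open set of additive markets with no top coalition in which every hospital is untouchable. Neither result says anything about these markets. This paper gives a characterization that covers all markets with strict, substitutable preferences.

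**Repeated Matching.** A group of hospitals is a *top bloc* if the payoffs its members can secure separately exhaust what they can obtain jointly. Theorem 1 shows that hospitals removed by iterating this notion receive the same students at every history and every discount factor.

Theorem 2, the main result, shows that there is no other obstacle. Some lottery always gives every remaining hospital strictly more than its minmax. The theorem also identifies exactly which lotteries are sustainable as stationary outcomes, including those on the minmax boundary, and gives an explicit bound on the patience required.

Theorem 3 shows that top coalitions, defined among willing students, give the full answer in one-to-one markets. It also gives a polynomial-time algorithm for additive utilities.

**Large Repeated Matching.** In a large market with quality classes, Liu (2020) shows that a non-vanishing class can be made to leave a seat empty with some positive probability. Theorem 4 determines how large the reduction can be, for all classes at once, when class sizes are generic and none vanishes. In one example, rural hospitals fill 20% of their seats under static stability, and the highest rate that self-enforcing processes can approach is about 72.7%.

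### 1.1 Related Literature

First, the model and the solution concept are due to Liu (2020, 2023), who builds on Ali and Liu (2026). Numbered references to his results follow the 2020 version. The observation that a hospital with a constant continuation value must act myopically is his; I extend it to groups. Liu, Wang and Zhang (2023) show that the corresponding folk theorem is not vacuous when wages are flexible. There are no transfers here.

Second, the paper uses tools from repeated games. The punishments follow Fudenberg and Maskin (1986). Fudenberg, Levine and Takahashi (2007) characterize limit payoffs in general games without full dimensionality by passing repeatedly to lower-dimensional sets, and my iteration is in that spirit. What is specific to matching is that each step fixes the actual matches of a group of hospitals and leaves an ordinary, smaller market. Square-root convergence rates for standard repeated games appear in Hörner and Takahashi (2016).

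Third, the paper draws on static matching. Top coalitions go back to Banerjee, Konishi and Sönmez (2001). I use the cycle argument of Shapley and Scarf (1974) and the greedy argument of Gale (1968). As in Liu (2020), large-market rewards use serial dictatorship, which delivers nearly maximal idiosyncratic values (Che and Tercieux, 2018), and punishments target the deviator's favorite students.

## 2 Example

The following markets adapt Example 1 of Liu (2020). Urban hospitals $f_1$ and $f_2$ have two seats each, and a rural hospital $f_r$ has one. Students $w_1,w_3$ rank $f_1\succ f_2\succ f_r$, students $w_2,w_4$ rank $f_2\succ f_1\succ f_r$, and all prefer any job to none. Utilities are additive.

| | $w_1$ | $w_2$ | $w_3$ | $w_4$ |
|---|---|---|---|---|
| Market A, $f_1$ | 17 | 8 | 5 | 1 |
| Market A, $f_2$ | 16 | 9 | 4 | 2 |
| Market B, $f_1$ | 16 | 9 | 4 | 2 |
| Market B, $f_2$ | 17 | 8 | 5 | 1 |
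| Both markets, $f_r$ | 4 | 3 | 2 | 1 |

The markets have the same ordinal preferences, even over groups of students. Neither has a top coalition. In both, the stable matching sends each student to her first choice and leaves $f_r$ empty.

**A Frozen Market.** In Market A, $f_1$ can always hire $\{w_1,w_3\}$ and earn 22, and $f_2$ can always hire $\{w_2,w_4\}$ and earn 11. Their combined payoff never exceeds $17+9+5+2=33$. Their continuation values are therefore 22 and 11 after every history.

With nothing at stake in the future, both act myopically. The stable matching then occurs in every period, and $f_r$ never hires. The argument survives small changes to the values.

**A Flexible Market.** In Market B, the three minmax payoffs are 20, 9 and 0. Give $w_1$ to $f_1$, $w_3$ to $f_2$ and $w_4$ to $f_r$. Give $w_2$ to $f_1$ with probability $p$, and otherwise to $f_2$. The payoffs are $16+9p$, $13-8p$ and $1$. For $4/9<p<1/2$ they all exceed the minmax payoffs, so patient hospitals can keep the rural seat filled forever.

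**Takeaway.** Hospitals can be untouchable as a group without forming top coalitions. Whether this happens depends on cardinal utilities.

## 3 Repeated Matching Market

### 3.1 Model

**Players.** There is a finite set $F$ of long-lived hospitals with discount factor $\delta\in(0,1)$. A new copy of a finite set $W$ of students arrives in each period. Student $w$ has a strict ranking $\succ_w$ of $F\cup\{\emptyset\}$, and is *willing* to join $f$ if $f\succ_w\emptyset$.

Hospital $f$ has a quota $q_f\ge1$ and a utility $u_f$ over groups of at most $q_f$ students. Distinct groups have distinct utilities, and $u_f(\emptyset)=0$. Fix $Z>0$ with $|u_f|\le Z$ for all $f$.

Let $C_f(D)$ be $f$'s best group within $D\subseteq W$. I assume *substitutability*: if $w\in C_f(D)$ and $w\in D'\subseteq D$, then $w\in C_f(D')$. Responsive preferences, in the usual sense, are a special case.

**Stage Game.** A matching $m$ assigns each student to at most one hospital and respects quotas. Write $u_f(m)=u_f(m(f))$, and extend $u_f$ to lotteries by expectation. Let $M^\circ$ be the set of matchings in which every employed student is willing to join her hospital. The students available to $f$ at $m$, and its best payoff from them, are
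$$D_f(m)=\{w:f\succeq_w m(w)\},\qquad b_f(m)=u_f\big(C_f(D_f(m))\big).$$
Hospital $f$ is *content* at $m$ if $u_f(m)=b_f(m)$. A matching in $M^\circ$ is *stable* if all hospitals are content. Under strict, substitutable preferences a pairwise stable matching exists (Roth and Sotomayor, 1990, Theorem 6.5). Lemma 2 in the Appendix shows that it is stable in this sense.

Hospital $f$ can deviate from $m$ to any $S\subseteq D_f(m)$ with $|S|\le q_f$. In the resulting matching $[m,(f,S)]$, it employs $S$, and each other hospital $g$ employs $m(g)\setminus S$. The deviator is identifiable. It is the only hospital that gains a student or, if none does, the only one that loses a student.

**Self-Enforcing Matching Process.** Each period begins with an independent uniform public signal. An ex ante history lists past signals and realized matchings, and an ex post history adds the current signal. A *matching process* $\mu$ measurably recommends a matching at each ex post history. Let $U_f$ denote the normalized discounted continuation payoff from following $\mu$.

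The process is *self-enforcing* if all its recommendations lie in $M^\circ$ and no hospital gains, at any history, from a contingent plan of deviations. I use the one-shot deviation principle (Liu, 2020, Lemma 1), which needs only bounded payoffs and discounting. It says that the second requirement is equivalent to
$$(1-\delta)u_f(m)+\delta U_f(h,m)\ \ge\ (1-\delta)u_f(S)+\delta U_f\big(h,[m,(f,S)]\big)\tag{1}$$
for every ex post history $h$, with $m=\mu(h)$, and every deviation $(f,S)$. In particular, repeating a stable matching is self-enforcing.

A hospital is *untouchable* if it is recommended one fixed group at all histories of all self-enforcing processes, for all $\delta$. A lottery $\lambda$ over matchings is *sustainable at $\delta$* if some self-enforcing process draws from $\lambda$ after every history without a past deviation.

### 3.2 Top Bloc Sequence

A *submarket* $N$ consists of some hospitals and some students, with preferences restricted to them. The minmax payoff of $f$ in $N$ is
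$$v_f(N)=\min_{m\in M^\circ(N)}b_f(m)\ \ge 0,$$
where $b_f$ is computed within $N$.

**Definition 1.** A nonempty set $P$ of hospitals is a *top bloc* of $N$ if there are weights $\alpha_f>0$ such that
$$\sum_{f\in P}\alpha_fu_f(m)\le\sum_{f\in P}\alpha_fv_f(N)\quad\text{for all }m\in M^\circ(N).\tag{2}$$

In Market A, $\{f_1,f_2\}$ is a top bloc with equal weights. Although (2) concerns only payoffs, it lets us detach the bloc from the rest of the market.

**Lemma 1.** *If $P$ is a top bloc of $N$, there are disjoint groups $(W_f)_{f\in P}$ with $u_f(W_f)=v_f(N)$ such that:*

*(a) If all members of $P$ are content at $m\in M^\circ(N)$, then $m(f)=W_f$ for all $f\in P$.*

*(b) If $m\in M^\circ(N)$ and $m(f)=W_f$ for all $f\in P$, then all members of $P$ are content at $m$.*

*(c) Each student in $W_f$ prefers $f$ to every hospital of $N$ outside $P$.*

**Definition 2.** Start with the whole market $N_0$. While $N_j$ has a top bloc, choose one, call it $P_{j+1}$, and remove its hospitals and their groups $W_f$ to obtain $N_{j+1}$. The removed blocs form a *top bloc sequence*, and the final submarket is the *reduced market*.

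Let $\mathcal U$ be the set of removed hospitals, and let $\mathcal R=F\setminus\mathcal U$. For $f\in\mathcal R$, let $v_f$ be its minmax in the reduced market. Define
$$M^{\mathcal R}=\{m\in M^\circ:m(f)=W_f\text{ for all }f\in\mathcal U\},$$
$$\Lambda^*=\{\lambda\in\Delta(M^{\mathcal R}):u_f(\lambda)>v_f\text{ for all }f\in\mathcal R\}.$$

### 3.3 The Exact Limit of Self-Enforcement

**Top Blocs Cannot Be Motivated.** The first result holds at every level of patience.

**Theorem 1.** *For every $\delta$, every self-enforcing process recommends a matching in $M^{\mathcal R}$ at every ex post history. It gives each $f\in\mathcal R$ at least $v_f$ at every ex ante history.*

Each member of a bloc can secure its minmax. By (2), rewarding one member would push another below that level. Continuation values are therefore constant, all members must be content, and Lemma 1 fixes their matches.

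**All Other Hospitals Can Be Motivated.** Let $\mathcal E(\delta)$ be the set of ex ante payoff vectors of self-enforcing processes, and let
$$\mathcal E^*=\{u(\lambda):\lambda\in\Delta(M^{\mathcal R}),\ u_f(\lambda)\ge v_f\text{ for all }f\in\mathcal R\}.$$

**Theorem 2.** *In every market with strict, substitutable preferences:*

*(a) $\Lambda^*$ is nonempty.*

*(b) For a lottery $\lambda$, the following are equivalent:*

1. *$\lambda$ is sustainable at some $\delta$.*
2. *$\lambda$ is sustainable at all $\delta$ close enough to 1.*
3. *$\lambda\in\Delta(M^{\mathcal R})$, and each $f\in\mathcal R$ either has $u_f(\lambda)>v_f$ or is content at every matching in the support of $\lambda$.*

*(c) If $\lambda\in\Delta(M^{\mathcal R})$ gives every $f\in\mathcal R$ at least $v_f+\varepsilon$, where $\varepsilon>0$, then $\lambda$ is sustainable whenever $1-\delta\le\varepsilon^2/(24Z^2)$.*

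*(d) $\mathcal E(\delta)\subseteq\mathcal E^*$ for all $\delta$, and their Hausdorff distance is $O(\sqrt{1-\delta})$, with a constant that depends on the market.*

If the set of lotteries in Liu's folk theorem is nonempty, his reduced market has no top bloc, and his set equals $\Lambda^*$. Theorem 2 therefore contains that result, and it also covers the markets in which his set is empty. It yields a dynamic counterpart of the Rural Hospital Theorem.

**Corollary 1.** *A hospital is untouchable if and only if it belongs to $\mathcal U$. A matching is recommended by some self-enforcing process, for some $\delta$, if and only if it belongs to $M^{\mathcal R}$. In particular, the reduced market does not depend on the choices made in Definition 2.*

**Relation to Top Coalitions.** Say that $f$ forms a *top coalition* in $N$ if every member of its best group of willing students ranks it first in $N$. Every top coalition in Liu's sense has this property, and the definitions agree when all students are willing to join all hospitals. Let $\mathcal T$ be the set of hospitals removed by deleting top coalitions until none remains.

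**Theorem 3.**

*(a) $\mathcal T\subseteq\mathcal U$, with equality if all quotas are one.*

*(b) $\mathcal T$ is exactly the set of hospitals that are untouchable under every utility representation of the hospitals' rankings of groups.*

*(c) If utilities are additive with rational values, then $\mathcal U$, the groups $W_f$ and the payoffs $v_f$ can be computed in polynomial time.*

**The Role of Substitutability.** The assumption cannot simply be dropped. Take hospitals $f,g$ with quota three, and students $w_i,w_i'$ for $i\in\mathbb Z_4$. All students are willing to join either hospital. The $w_i$ prefer $f$, and the $w_i'$ prefer $g$.

Call the groups $\{w_i',w_i,w_{i+1}\}$ good for $f$, and the groups $\{w_j,w'_{j+1},w'_{j+2}\}$ good for $g$. Let utilities be within $0.1$ of 1 on good groups and within $0.1$ of 0 otherwise. Since its rival holds at most three students, each hospital can always hire a good group and earn at least $0.9$. But every good group for $f$ meets every good group for $g$, so total utility is at most $1.2$. No self-enforcing process exists at any $\delta$.

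## 4 Large Market Analysis

### 4.1 The Setup

I use Liu's tiered model. There are $n$ hospitals, each with quota $q$, divided into classes $1,\dots,K$. Class $k$ has $n_k$ members, with $n_k/n\to x_k>0$. Students are divided into classes $W^1,\dots,W^L$, with $|W^l|/(qn)\to y_l>0$. Write $X_k=x_1+\dots+x_k$ and $Y_l=y_1+\dots+y_l$, with $X_0=Y_0=0$.

Preferences are drawn afresh in each period and are observed before the recommendation is made. Students are willing to join every hospital. They prefer classes with lower indices, and they rank hospitals within a class uniformly at random.

Hospitals have additive utilities. Hospital $f$ values $w\in W^l$ at $V_l(\zeta_{fw})$, where $\zeta_{fw}$ is uniform on $[0,1]$. Each $V_l$ is nonnegative, continuous and strictly increasing, and $V_l(0)>V_{l+1}(1)$. All draws are independent.

The limiting value to a hospital of the student ranked $tqn$ on its list is
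$$G(t)=V_l\Big(1-\frac{t-Y_{l-1}}{y_l}\Big)\ \text{ for }t\in[Y_{l-1},Y_l),\qquad G(t)=0\ \text{ for }t\ge Y_L.$$
I assume that $G$ is continuous at $X_1,\dots,X_K$. This holds whenever none of these points equals one of $Y_1,\dots,Y_L$.

### 4.2 How Much Hiring Can Be Reallocated?

A hospital's *intake* from class $l$ is the expected discounted average number of class-$l$ students it hires. A *plan* is a matrix $z\ge0$ with $\sum_lz_{kl}\le q$ for all $k$ and $\sum_kx_kz_{kl}\le qy_l$ for all $l$. Its value to class $k$ is $a_k(z)=\sum_lz_{kl}V_l(1)$.

Let $\Gamma_j$ be the $j$th arrival time of a unit-rate Poisson process, and define
$$\gamma_1=\sum_{j=1}^q\mathbb E\,G\big(x_1\min\{\Gamma_j/q,1\}\big),\qquad\gamma_k=qG(X_k)\quad(k\ge2).$$

**Theorem 4.** *Suppose that all $x_k$ and $y_l$ are positive and that $G$ is continuous at $X_1,\dots,X_K$.*

*(a) The expected stage minmax of a class-$k$ hospital converges to $\gamma_k$.*

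*(b) For any discount factors $\delta_n$ and self-enforcing processes $\mu_n$, every limit point of the class-average intakes is a plan $z$ with $a_k(z)\ge\gamma_k$ for all $k$.*

*(c) Let $z$ be a plan with $a_k(z)>\gamma_k$ for all $k$. There are $\underline\delta<1$ and $n_0$ such that, for each $\delta>\underline\delta$, there are self-enforcing processes $(\mu_n)_{n>n_0}$ under which every class-$k$ hospital's intake from class $l$ converges to $z_{kl}$. On path, such a hospital never hires more than $\lceil\sum_lz_{kl}\rceil$ students.*

*(d) Plans as in (c) exist, and they are dense among the plans satisfying the inequalities in (b).*

An optimal punishment places the deviator's favorite students at hospitals they prefer to it. In a large market, this can continue until nearly all seats in the deviator's class and the better classes are used. The only students who cannot be placed in this way are those who rank the deviator first. They exist only for class 1, and they account for the Poisson term.

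For example, let half of the hospitals be urban (class 1) and half rural (class 2). Let $q=L=1$, $y_1=3/5$ and $V_1(\zeta)=\zeta$. In the limit, stable matchings fill every urban seat and 20% of rural seats. Here $\gamma_1=1-\frac56(1-e^{-1})\approx0.473$ and $\gamma_2=0$. The supremum of self-enforcing rural fill rates in the limit is therefore $\frac65-\gamma_1\approx0.727$.

## 5 Conclusion

With strict, substitutable preferences and identical cohorts, top blocs account for all untouchable hospitals. Once they are removed, patient hospitals can sustain a nonempty set of strictly individually rational lotteries, and every remaining match with a willing student can occur. In large tiered markets, one linear inequality per hospital class describes how far hiring can be reallocated.

Two questions remain open here. Theorem 4 does not cover vanishing classes, including Liu's elite hospitals. I also do not determine the smallest discount factor that sustains a given outcome.

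## A Appendix

### A.1 Preliminaries

The first lemma is standard.

**Lemma 2.** *If $S\subseteq D$ and $C_f(S)=S\ne C_f(D)$, then $u_f(C_f(S\cup\{w\}))>u_f(S)$ for some $w\in D\setminus S$.*

*Proof.* If $C_f(D)$ were contained in $S$, it would equal $C_f(S)$. So there is some $w\in C_f(D)\setminus S$. By substitutability, $w\in C_f(S\cup\{w\})$. This group differs from $S$, so it is strictly better. ∎

**Proof of Lemma 1.** Take a stable matching $m^*$ of $N$. Put $W_f=m^*(f)$ for $f\in P$, and $W_P=\bigcup_{f\in P}W_f$.

(a) If all members of $P$ are content at $m$, then $u_f(m)=b_f(m)\ge v_f(N)$ for each of them. By (2), all these inequalities are equalities. This applies to $m^*$ as well. Hence $u_f(m)=v_f(N)=u_f(W_f)$, and strictness gives $m(f)=W_f$.

(b) Suppose $f\in P$ is not content at $m$. Stability of $m^*$ gives $C_f(W_f)=W_f$. By Lemma 2, there is $w\in D_f(m)\setminus W_f$ such that $f$ prefers $S=C_f(W_f\cup\{w\})$ to $W_f$.

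If $w\in W_P$, she has the same hospital under $m$ and $m^*$. Then $S\subseteq D_f(m^*)$, contradicting stability.

If $w\notin W_P$, give $S$ to $f$, give $W_g$ to each other $g\in P$, and leave everyone else unmatched. Since $w\in D_f(m)$, she is willing to join $f$. This matching therefore lies in $M^\circ(N)$, and it violates (2).

(c) Let $m^0$ give $W_f$ to each $f\in P$ and leave everyone else unmatched. By (b), $W_f=C_f(D_f(m^0))$. Suppose that $w\in W_f$ prefers a hospital $g\notin P$ of $N$ to $f$. Moving her to $g$ gives $m^1\in M^\circ(N)$ with $D_f(m^1)=D_f(m^0)\setminus\{w\}$. By strictness, $b_f(m^1)<u_f(W_f)=v_f(N)$. This contradicts the definition of $v_f(N)$. ∎

**Lemma 3.** *Suppose $m\in M^\circ$ gives $W_f$ to every $f\in P_1\cup\dots\cup P_j$. Then these hospitals are content at $m$. For every hospital $f$ of $N_j$, the set $D_f(m)$ is the same in the whole market as in $N_j$.*

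*Proof.* For each $i\le j$, the matching $m$ restricts to an element of $M^\circ(N_i)$. By Lemma 1(c), every student removed in the first $i$ steps prefers her hospital to all hospitals of $N_i$. So for $f$ in $N_i$, the set $D_f(m)$ can be computed within $N_i$. Taking $i=j$ gives the second claim. Applying Lemma 1(b) to $P_{i+1}$ in $N_i$, for each $i<j$, gives the first. ∎

### A.2 Proof of Theorem 1

Let $\mu$ be self-enforcing. Suppose that it gives $W_f$ to each $f\in P_1\cup\dots\cup P_j$ at every ex post history. This is vacuously true for $j=0$.

A hospital $f$ of $N_j$ can hire $C_f(D_f(\mu(h)))$ at every history $h$. By Lemma 3, this earns at least $v_f(N_j)$ in each period. Hence
$$U_f(\bar h)\ge v_f(N_j)\quad\text{at every ex ante history }\bar h.\tag{3}$$
If $N_j$ is the reduced market, the proof is complete.

Otherwise, let $\alpha$ be the weights of $P_{j+1}$. Every recommendation restricts to an element of $M^\circ(N_j)$. Taking discounted expectations in (2) gives
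$$\sum_{f\in P_{j+1}}\alpha_fU_f(\bar h)\le\sum_{f\in P_{j+1}}\alpha_fv_f(N_j).$$
Together with (3), this forces $U_f(\bar h)=v_f(N_j)$ for all $f\in P_{j+1}$ and all $\bar h$, including histories that follow a deviation.

The continuation terms in (1) therefore cancel, so each member of $P_{j+1}$ is content at every recommendation. By Lemmas 3 and 1(a), it always receives $W_f$. This completes the induction. ∎

### A.3 Proof of Theorem 2

The next lemma is also used for Theorem 4, so it allows cohorts to be drawn independently from a fixed distribution. It needs neither strictness nor substitutability of hospitals' preferences. A *rule* is a measurable map from the current cohort and public signal to $M^\circ$.

**Lemma 4.** *Suppose $|u_f|\le Z$, and let $\bar v_f$ be $f$'s expected stage minmax. Let $\sigma$ be a rule with $a_f:=\mathbb E\,u_f(\sigma)\ge\bar v_f+\varepsilon$ for all $f$, where $\varepsilon>0$. If $1-\delta\le\varepsilon^2/(24Z^2)$, some self-enforcing process follows $\sigma$ as long as no hospital has deviated.*

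*Proof.* **Punishments.** For each cohort, take a matching $m\in M^\circ$ that minimizes $b_f$, and let $f$ hire its best group from $D_f(m)$. Break ties in a fixed order. The new matching lies in $M^\circ$. It has the same set $D_f$, because the students whom $f$ hires or dismisses remain available to it and no other student moves. This defines a rule $\underline\sigma^f$ under which $f$ is always content and expects $\bar v_f$.

Let $\sigma^f$ follow $\sigma$, except that $f$'s students are left unmatched with independent probability $\varepsilon/(2a_f)$. This gives $f$ the expected payoff $a_f-\varepsilon/2$, and gives every $g\ne f$ the expected payoff $a_g$.

Put $\rho=\varepsilon/Z\le1$. Let $T$ be the largest integer with $\kappa:=1-\delta^T\le\rho/4$. Since $1-\delta\le\rho^2/24$, we have $T\ge1$. By maximality, $\kappa>\rho/4-(1-\delta)\ge5\rho/24$. Hence
$$\delta\kappa\rho\ \ge\ \tfrac{23}{24}\cdot\tfrac5{24}\rho^2\ \ge\ \tfrac16\rho^2\ \ge\ 4(1-\delta).\tag{4}$$

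**The process.** Start by following $\sigma$. After a deviation by $f$, follow $\underline\sigma^f$ for $T$ periods and $\sigma^f$ thereafter. Later deviations are treated in the same way, except that deviations by $f$ while $\underline\sigma^f$ is in force are ignored. Outcomes that no single deviation could produce are also ignored.

**Incentives.** While $\underline\sigma^g$ is in force, $g$ is content and cannot affect the future, so (1) holds for $g$.

In every other phase, compliance leaves $g$ a continuation value of at least $a_g-\varepsilon/2$. This is immediate under $\sigma$ and under each $\sigma^f$. If $r\le T$ periods of $\underline\sigma^f$ remain, with $f\ne g$, the value is at least
$$-(1-\delta^r)Z+\delta^ra_g\ \ge\ a_g-2Z\kappa\ \ge\ a_g-\varepsilon/2.$$
A deviation leaves $g$ the continuation value
$$\kappa\bar v_g+(1-\kappa)(a_g-\varepsilon/2)\ \le\ a_g-\varepsilon/2-\kappa\varepsilon/2.$$
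It thus gains at most $2Z(1-\delta)$ today and loses at least $\delta\kappa\varepsilon/2$ afterward. By (4), it is not profitable. ∎

**Part (a).** For a submarket $N$ with at least one hospital, the minimax theorem gives
$$\max_{\lambda\in\Delta(M^\circ(N))}\ \min_f\,[u_f(\lambda)-v_f(N)]=\min_\alpha\ \max_{m\in M^\circ(N)}\sum_f\alpha_f[u_f(m)-v_f(N)],\tag{5}$$
where $\alpha$ ranges over probability vectors on the hospitals of $N$. If this value is at most zero, the support of a minimizing $\alpha$ is a top bloc. Conversely, the normalized weights of a top bloc make the value at most zero.

So $N$ has no top bloc if and only if (5) is positive. Apply this to the reduced market, and add the fixed matches of $\mathcal U$ to a maximizing lottery. If $\mathcal R$ is empty, the fixed matches alone give an element of $\Lambda^*$.

**Part (c).** Apply Lemma 4 to the reduced market. Add the fixed matches of $\mathcal U$ to every recommendation, and ignore deviations by hospitals in $\mathcal U$. By Lemma 3, these hospitals are always content, and the others have the same deviations as in the reduced market. So (1) holds in the whole market.

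**Part (b).** Statement 2 clearly implies statement 1.

Assume statement 1. Theorem 1 gives $\lambda\in\Delta(M^{\mathcal R})$ and $u_f(\lambda)\ge v_f$ for $f\in\mathcal R$. Suppose $u_f(\lambda)=v_f$, and consider a first-period recommendation $m$ in the support of $\lambda$. Compliance gives $f$ the payoff $(1-\delta)u_f(m)+\delta v_f$. By Theorem 1, hiring its best available group gives at least $(1-\delta)b_f(m)+\delta v_f$. So $f$ is content at $m$, which proves statement 3.

Assume statement 3, and let $J=\{f\in\mathcal R:u_f(\lambda)>v_f\}$. Fix $\lambda^\circ\in\Lambda^*$. For each $f\in J$, modify $\lambda^\circ$ by leaving $f$'s students unmatched with a suitable probability. Since $v_f\ge0$, this yields $\lambda^f\in\Lambda^*$ with $u_f(\lambda^f)<u_f(\lambda)$. By (c), for $\delta$ near 1 each $\lambda^f$ is sustained by a self-enforcing process $\mu^f$.

Draw from $\lambda$ until some $f\in J$ deviates, and then start $\mu^f$. Ignore other deviations from $\lambda$. Hospitals outside $J$ are content on the support of $\lambda$, by statement 3 and Lemma 3. A hospital $f\in J$ complies once
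$$2Z(1-\delta)\le\delta\,[u_f(\lambda)-u_f(\lambda^f)].$$
This proves statement 2.

**Part (d).** By Theorem 1, the discounted distribution of matchings under a self-enforcing process lies in $\Delta(M^{\mathcal R})$ and gives each $f\in\mathcal R$ at least $v_f$. So $\mathcal E(\delta)\subseteq\mathcal E^*$. If $\mathcal R$ is empty, both sets are the same singleton.

Otherwise, let $\varepsilon^\circ=\min_{f\in\mathcal R}[u_f(\lambda^\circ)-v_f]$ and $\eta=(Z/\varepsilon^\circ)\sqrt{24(1-\delta)}$. For $\delta$ near 1 we have $\eta\le1$. If $\lambda$ is any lottery in the definition of $\mathcal E^*$, then $(1-\eta)\lambda+\eta\lambda^\circ$ satisfies (c) with $\varepsilon=\eta\varepsilon^\circ$. Its payoffs differ from those of $\lambda$ by at most $2Z\eta$. ∎

**Proof of Corollary 1.** Mix $\lambda^\circ$ with a small weight on the uniform lottery over $M^{\mathcal R}$. The result lies in $\Lambda^*$, so it is sustainable for $\delta$ near 1, and it uses every matching in $M^{\mathcal R}$. Each $f\in\mathcal R$ is empty in one of these matchings. It is nonempty in another, since $u_f(\lambda^\circ)>0$. Theorem 1 gives the converse claims. ∎

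### A.4 Proof of Theorem 3

In a submarket $N$, let $S_f$ be $f$'s best group of willing students. Then $\{f\}$ is a top bloc if and only if $v_f(N)=u_f(S_f)$. If $f$ forms a top coalition, $S_f$ is always available to it, so this equality holds. Conversely, the equality gives $W_f=S_f$, and Lemma 1(c) shows that $f$ forms a top coalition.

Top coalitions are therefore exactly the singleton top blocs. By Corollary 1, we may remove them first. Let $N'$ be the submarket left after removing $\mathcal T$.

**Part (a).** The inclusion follows from the preceding paragraph. For unit quotas, it suffices to show that every top bloc $P$ contains a singleton top bloc, since $N'$ then has no top bloc.

Suppose that $P$ contains none. Then $u_f(S_f)>u_f(W_f)\ge0$ for every $f\in P$, so $S_f$ is a single student $w_f$. She belongs to $W_g$ for another $g\in P$, since otherwise giving her to $f$ would violate (2).

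The resulting map $f\mapsto g$ has a cycle. Give each hospital $f$ on the cycle the student $w_f$, and leave the rest of $P$ unchanged. This defines a matching in $M^\circ(N)$ that violates (2).

**Part (b).** The set $\mathcal T$ depends only on ordinal preferences, so its members are untouchable under every representation.

Suppose $N'$ has $d\ge1$ hospitals. Each has $u_f(S_f)>v_f(N')\ge0$. Replace every $u_f$ by $\phi\circ u_f$, where $\phi(x)=e^{tx}-1$. The minmax becomes $\phi(v_f(N'))$.

Consider the lottery that selects one hospital $f$ uniformly, gives it $S_f$, and leaves the others empty. It pays each hospital $\phi(u_f(S_f))/d$, which exceeds $\phi(v_f(N'))$ for large $t$. By (5), $N'$ then has no top bloc, so $\mathcal U=\mathcal T$ under this representation.

**Part (c).** There are at most $|F|$ removals, so it suffices to carry out one round, in a submarket $N$, in polynomial time.

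*Minmax payoffs.* Fix $f$, and let $A$ be the set of students willing to join it. Call $B\subseteq A$ *removable* if its students can be assigned, within quotas, to hospitals they prefer to $f$. The sets $D_f(m)$ for $m\in M^\circ(N)$ are exactly the sets $A\setminus B$ with $B$ removable.

Testing removability is a bipartite matching problem. The matchable subsets of one side of a bipartite graph form a matroid (Edmonds and Fulkerson, 1965). Hence all maximal removable subsets of a given set have the same size.

Scan $A$ from $f$'s best student to its worst, adding a student to $B^*$ whenever the set stays removable. For every initial segment $I$ of this ranking, $B^*\cap I$ is a maximal removable subset of $I$. So $|I\setminus B^*|\le|I\setminus B|$ for every removable $B$.

Thus, whenever $A\setminus B^*$ has a $j$th best student, $A\setminus B$ has a $j$th best student who is at least as good. By additivity, $v_f(N)=u_f(C_f(A\setminus B^*))$.

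*Finding a bloc.* Lotteries over $M^\circ(N)$ induce exactly the fractional assignments that respect quotas and willingness, because the bipartite matching polytope is integral. The left side of (5) is therefore a linear program of polynomial size.

If its value is positive, stop. Otherwise, the optimal dual multipliers of the payoff constraints give a minimizing $\alpha$ in (5), whose support is a top bloc. Deferred acceptance gives a stable matching of $N$, and hence the groups $W_f$. ∎

### A.5 Proof of Theorem 4

Fix a hospital $f$ in class $k$. Call a student a *fan* if she ranks $f$ first. There are no fans when $k\ge2$.

**Lemma 5.** *Fix $t\in(X_{k-1},X_k)$, and let $H$ consist of $f$'s best $\min\{\lfloor tqn\rfloor,|W|\}$ students. With probability tending to one, some matching assigns every non-fan in $H$ to a hospital she prefers to $f$.*

*Proof.* Condition on $f$'s values. For $w\in H$, let $r_w$ be the number of class-$k$ hospitals she prefers to $f$. The $r_w$ are independent and uniform on $\{0,\dots,n_k-1\}$. Given these numbers, the corresponding sets of hospitals are independent uniform $r_w$-subsets of the other $n_k-1$ hospitals. For each $r$, the expected number of students with $r_w=r$ is $|H|/n_k$, which is at most a constant $c$.

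Order $H$ by increasing $r_w$, breaking ties by $f$'s ranking. Let $Q=q\sum_{j<k}n_j$. If $k\ge2$, place the first $\min\{Q,|H|\}$ students in the better classes. If $k=1$, discard the fans. Each remaining student, in order, joins the lowest-indexed class-$k$ hospital that she prefers to $f$ and that has a vacancy. She *fails* if there is none.

At most $(t-X_{k-1})qn+o(n)$ students reach this last stage, and $t-X_{k-1}<x_k$. So there is $\rho<1$ such that, for large $n$, at most $\rho(n_k-1)$ class-$k$ hospitals are ever full.

Given the numbers $r_w$, a student's set of preferred hospitals is independent of the earlier placements. She therefore fails with probability at most $\rho^{r_w}$. For fixed $r_0$, the probability that some student with $r_w>r_0$ fails is at most $c\sum_{r>r_0}\rho^r$.

Let $B$ be the number of students with $r_w\le r_0$. It is binomial with mean at most $c(r_0+1)$, and these students come first in the order.

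- If $k\ge2$, they are all placed in better classes unless $B>Q$. The probability of that event tends to zero.
- If $k=1$, each non-fan among them has at least one preferred hospital and faces at most $B$ full hospitals. The probability that any of them fails is at most $\mathbb E[B^2]/(n_1-1)\to0$.

Letting $n\to\infty$ and then $r_0\to\infty$ proves the lemma. ∎

**Part (a).** Let $g_n(i)$ be $f$'s value for its $i$th best student, with $g_n(i)=0$ for $i>|W|$. By convergence of uniform sample quantiles, $\mathbb E\,g_n(i_n)\to G(s)$ whenever $i_n/(qn)$ tends to a continuity point $s>0$ of $G$.

For $k=1$, let $A_j$ be the rank of the $j$th fan on $f$'s list. Along this list, the fan indicators are independent trials with success probability $1/n_1$, and they are independent of $f$'s values. Extend the trials beyond $|W|$, so that $A_j$ is always defined. Then $A_j/(qn)$ converges in distribution to $\xi_j=x_1\Gamma_j/q$. For $k\ge2$, put $A_j=\xi_j=\infty$.

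The function $G$ is bounded and has finitely many discontinuities, and $\Gamma_j$ has a density. Hence, for $i_n$ and $s$ as above,
$$\mathbb E\,g_n(\min\{A_j,i_n\})\to\mathbb E\,G(\min\{\xi_j,s\}).\tag{6}$$
Note also that $\gamma_k=\sum_{j\le q}\mathbb E\,G(\min\{\xi_j,X_k\})$ for every $k$.

*Lower bound.* At any matching, all fans are available to $f$, and at most $Q'=q\sum_{i\le k}n_i$ students are unavailable. Its $j$th best available student is therefore worth at least $g_n(\min\{A_j,Q'+j\})$, where a missing student is worth zero. Summing over $j\le q$ and applying (6) with $s=X_k$ shows that the lower limit of the expected minmax is at least $\gamma_k$.

*Upper bound.* Take a continuity point $t\in(X_{k-1},X_k)$ of $G$. At the matching from Lemma 5, only fans and students outside $H$ can be available to $f$. So, with probability tending to one, its minmax is at most
$$\sum_{j\le q}g_n(\min\{A_j,\lfloor tqn\rfloor\}).$$
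Payoffs are bounded, so by (6) the upper limit of the expected minmax is at most $\sum_{j\le q}\mathbb E\,G(\min\{\xi_j,t\})$. Letting $t\uparrow X_k$ gives $\gamma_k$.

**Part (b).** The quota and supply constraints hold in every period and pass to the limit, so $z$ is a plan. A hospital can hire its best available group at every history, so its payoff is at least its expected minmax. Its payoff is at most the sum over $l$ of $V_l(1)$ times its intake from class $l$. Average over class $k$ and apply (a).

**Part (c).** Put $c_k=\lceil\sum_lz_{kl}\rceil$, which lies between 1 and $q$. Define a rule $\sigma_n$ as follows, with all randomization generated by the public signal.

1. Each class-$k$ hospital has $c_k$ seats. Independently, each seat is labeled $l$ with probability $z_{kl}/c_k$, and is unlabeled with the remaining probability.
2. Each hospital draws an independent uniform time in $[0,1]$.
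3. In order of these times, each hospital fills its labeled seats with its best remaining students from the indicated classes, as far as supply permits.

Fix a class-$k$ hospital $f$ and $\eta\in(0,1)$. Consider the number of seats labeled $l$ at other hospitals with times at most $1-\eta$. It is a sum of independent bounded variables, with mean at most $(1-\eta)qy_ln+o(n)$. By Chebyshev's inequality, with probability at least $1-\eta-o(1)$, at least $\eta qy_ln/2$ students of each class $l$ remain at $f$'s turn.

The remaining sets are independent of $f$'s own values. So, with probability at least $1-\eta-o(1)$, it fills every labeled seat with a student for whom $\zeta_{fw}>1-\eta$. Since $\eta$ is arbitrary, its intakes converge to $z_{kl}$ and its expected payoff converges to $a_k(z)$. By symmetry, the convergence is uniform within each class.

Let $\varepsilon=\frac12\min_k[a_k(z)-\gamma_k]$ and $Z=qV_1(1)$. By (a), for all large $n$, the rule $\sigma_n$ gives every hospital at least $\varepsilon$ more than its expected minmax. Lemma 4 applies with $\underline\delta=1-\varepsilon^2/(24Z^2)$, which does not depend on $n$.

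**Part (d).** Let $z^*_{kl}$ be $q/x_k$ times the length of $[X_{k-1},X_k]\cap[Y_{l-1},Y_l]$. This is a plan. Since $G<V_l(1)$ on $(Y_{l-1},Y_l)$,
$$a_k(z^*)\ \ge\ \frac q{x_k}\int_{X_{k-1}}^{X_k}G(t)\,dt,\tag{7}$$
with strict inequality if $X_{k-1}<Y_L$.

The right side of (7) is at least $\gamma_k$. For $k\ge2$, this holds because $G$ is nonincreasing. For $k=1$, choose $j$ uniformly from $\{1,\dots,q\}$ and put $\theta=\min\{\Gamma_j/q,1\}$. For $s<1$,
$$\Pr(\theta\le s)=\frac1q\sum_{j\le q}\Pr(\Gamma_j\le qs)\le s,$$
because the expected number of Poisson arrivals by time $qs$ is $qs$. So $\theta$ stochastically dominates the uniform distribution, and
$$\gamma_1=q\,\mathbb E\,G(x_1\theta)\le q\int_0^1G(x_1s)\,ds.$$

Thus $a_k(z^*)>\gamma_k$ whenever $X_{k-1}<Y_L$. For the other classes, $\gamma_k=0$. Mixing $z^*$ with a small weight on a plan whose entries are all positive makes every inequality strict. Finally, any plan satisfying the weak inequalities is a limit of its mixtures with this strict plan, which proves density. ∎
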